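# DIMENSION-DEPENDENT RATES OF THE INERTIAL HALPERN SIMULTANEOUS ALGORITHM WITH VARIABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case residual at the $N$-th iterate of the inertial Halpern simultaneous algorithm of Xiao, Huang and Wang. The weights may vary freely within uniform bounds, and the anchoring and inertial terms are $O(1/n)$. For each $d$ and each large $N$, we construct two linear nonexpansive mappings on $\mathbb R^d$, and weights, for which the residual is at least of order $N^{-2^{1-d}}$. For strict pseudocontractions on $\mathbb R^d$ with a common fixed point, we prove a matching upper bound in the affine case, and the bound $O(N^{-2^{-c_0d}})$ in general, where $c_0$ is an absolute constant. Hence the worst-case number of iterations after which the residual stays below $\varepsilon$ is $\varepsilon^{-2^{\Theta(d)}}$. For the standard Halpern parameters without inertia, we also show that each change of the weights halves the optimal dimension-free exponent.

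**Keywords.** Asymptotic regularity; Halpern iteration; Lower bound; Simultaneous algorithm; Variable weights.

## 1. Introduction

Simultaneous algorithms seek a common fixed point of mappings $U_1,\dots,U_s$ by averaging their values. Convergence theorems usually allow the weights of this average to change at every step. It is natural to ask what this freedom costs in terms of the residual
$$\rho(x)=\max_{1\le i\le s}\|x-U_ix\|.$$

In 1967, Halpern [4] introduced the iteration
$$x_{n+1}=v_nu+(1-v_n)Tx_n \tag{1.1}$$
for a nonexpansive mapping $T$. Sabach and Shtern [8] and Lieder [6] proved that $\|x_N-Tx_N\|=O(1/N)$ for suitable $v_n$. Applied to a fixed average of the identity and finitely many nonexpansive mappings with a common fixed point, this gives $\rho(x_N)=O(N^{-1/2})$ in every Hilbert space.

In 2020, Xiao, Huang and Wang [11], extending work of Tan, Zhou and Li [10], proposed the algorithm
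$$\begin{cases}u_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=\alpha_n^0u_n+\sum_{i=1}^s\alpha_n^iU_iu_n,\\ x_{n+1}=v_nu+(1-v_n)y_n,\end{cases}\tag{1.2}$$
where $\alpha_n^i\ge0$ and $\sum_{i=0}^s\alpha_n^i=1$. They proved strong convergence for $\tau$-demicontractive mappings with a common fixed point and with $I-U_i$ demiclosed at the origin, provided that $v_n\to0$, $\sum v_n=\infty$ and $\delta_n\|x_n-x_{n-1}\|=o(v_n)$. The weights need only satisfy $\liminf\alpha_n^0>\tau$ and $\liminf\alpha_n^i>0$. No rate is given.

The closest rates for variable weights need further information. Sipoş [9] obtained a dimension-free rate of asymptotic regularity for the parallel algorithm of López-Acedo and Xu [7], which is (1.2) with $v_n=\delta_n=0$. His rate depends on a Cauchy modulus for the total variation of the weights. Borwein, Li and Tam [2] and, for Halpern iterations, Barros, Behling, Guigues and Santos [1] obtained rates under Hölder regularity assumptions on the problem.

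In this paper we use neither kind of information. We consider strict pseudocontractions with a common fixed point, under the uniform parameter bounds $(E_1)$–$(E_4)$ of Section 2, and prove the following.

- For every large $N$, there are two linear nonexpansive mappings on $\mathbb R^d$, and weights, with $\rho(x_N)\ge cN^{-2^{1-d}}$ (Theorem 3.1).
- In $\mathbb R^d$ one always has $\rho(x_N)=O(N^{-2^{-c_0d}})$, uniformly over the mappings and the weights (Theorem 3.2).
- For affine mappings on $\mathbb R^d$, the optimal exponent is exactly $2^{1-d}$ (Theorem 3.3).
- If $v_n=1/(n+2)$, $u=x_0$, $\delta_n=0$ and the weights change at most $k$ times, the optimal dimension-free exponent is exactly $2^{-k-1}$ (Theorem 3.4).

For nonlinear mappings in $\mathbb R^d$, this determines the optimal exponent as $2^{-\Theta(d)}$, but not its exact value. A final example shows that Lipschitz demicontractive mappings admit no uniform rate, even on the real line.

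## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $\mathbb R^d$ has the Euclidean norm. All mappings are defined on the whole space, since the point $u_n$ in (1.2) may leave a smaller convex domain.

**Definition 2.1.** [3] Let $\tau\in[0,1)$. A mapping $U:H\to H$ is a *$\tau$-strict pseudocontraction* if
$$\|Ux-Uy\|^2\le\|x-y\|^2+\tau\|(x-Ux)-(y-Uy)\|^2,\qquad x,y\in H.$$
With $A=I-U$, this is equivalent to
$$(1-\tau)\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle. \tag{2.1}$$

**Remark 2.1.** The case $\tau=0$ is nonexpansiveness. A mapping with a fixed point is $\tau$-demicontractive if the inequality holds whenever $y$ is a fixed point.

Let $U_1,\dots,U_s$ be $\tau$-strict pseudocontractions with a common fixed point $p$, and let $R>0$ satisfy $R\ge\max\{\|u-p\|,\|x_0-p\|\}$. Given $a\in(0,1)$ and $V\ge1$, we consider the following conditions for all $n\ge0$:

$(E_1)$ $0\le v_n\le\min\{1,V/(n+1)\}$;

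$(E_2)$ $|\delta_n|\,\|x_n-x_{n-1}\|\le Rv_n$;

$(E_3)$ $\alpha_n^0\ge\tau+a$;

$(E_4)$ $\alpha_n^i\ge a$ for $1\le i\le s$.

We write $A_i=I-U_i$ and $T_n=I-\sum_{i=1}^s\alpha_n^iA_i$. Then $y_n=T_nu_n$, and $\|T_nz-z\|\le\rho(z)$ for all $z$. Condition $(E_3)$ implies $1-\tau\ge a$, so each $A_i$, and also $\rho$, is $(2/a)$-Lipschitz.

The first lemma collects standard estimates.

**Lemma 2.1.** *Assume $(E_1)$–$(E_3)$. Then, for all $x,y\in H$,*
$$\begin{aligned}\|T_nx-T_ny\|^2&\le\|x-y\|^2-\frac{2a}{1-\tau}\sum_{i=1}^s\alpha_n^i\langle A_ix-A_iy,x-y\rangle\\&\le\|x-y\|^2-a\sum_{i=1}^s\alpha_n^i\|A_ix-A_iy\|^2.\end{aligned}\tag{2.2}$$
*Moreover,*
$$\|x_n-p\|\le2R,\qquad\|x_{n+1}-T_nx_n\|\le4Rv_n. \tag{2.3}$$

*Proof.* By the Cauchy–Schwarz inequality and $(E_3)$,
$$\Big\|\sum_{i=1}^s\alpha_n^i(A_ix-A_iy)\Big\|^2\le(1-\tau-a)\sum_{i=1}^s\alpha_n^i\|A_ix-A_iy\|^2.$$
Expanding $\|T_nx-T_ny\|^2$ and using (2.1) gives (2.2). In particular, $T_n$ is nonexpansive, so
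$$\|x_{n+1}-p\|\le v_nR+(1-v_n)(\|x_n-p\|+Rv_n).$$
The first bound in (2.3) follows by induction. The second follows from
$$x_{n+1}-T_nx_n=v_n(u-T_nx_n)+(1-v_n)(T_nu_n-T_nx_n).\qquad\square$$

**Lemma 2.2.** [6] *Let $T:H\to H$ be nonexpansive with $Tp=p$. If $u=x_0$ and $v_n=1/(n+2)$ in (1.1), then $\|x_n-Tx_n\|\le2\|x_0-p\|/(n+1)$ for all $n\ge0$.*

The next lemma is the main tool for nonlinear mappings. It says that a sequence in $\mathbb R^d$ can make only $O(d)$ steps if no step moves it appreciably away from a point that it has already left. The step lengths may differ by arbitrary factors.

**Lemma 2.3.** *Let $z_1,\dots,z_{L+1}\in\mathbb R^d$ and $\zeta\ge0$. Suppose that $\ell_j=\|z_{j+1}-z_j\|$ is positive and $\ell_j^2\ge L\zeta$ for $1\le j\le L$. Suppose also that*
$$\|z_{j+1}-z_i\|^2\le\|z_j-z_i\|^2+\zeta,\qquad1\le i<j\le L.$$
*Then $L\le1000d$.*

*Proof.* Translate so that $z_{L+1}=0$. For $i<j\le L$, put
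$$\Delta_{ij}=\|z_j-z_i\|^2-\|z_{j+1}-z_i\|^2+\zeta\ge0.$$
For $k>i$, the hypothesis gives $\|z_k-z_i\|^2\le\ell_i^2+L\zeta\le2\ell_i^2$. Hence
$$\|z_i\|^2\le2\ell_i^2,\qquad\ell_{i+1}^2\le(1+\sqrt2)^2\ell_i^2\le6\ell_i^2. \tag{2.4}$$
For $i<f\le L$, telescoping gives
$$0\le\sum_{j=f}^L\Delta_{ij}\le\|z_f-z_i\|^2-\|z_i\|^2+L\zeta\le3\ell_f^2-2\langle z_f,z_i\rangle. \tag{2.5}$$

We claim that, for each $i$,
$$\sum_{j>i}(\Delta_{ij}/\ell_j)^2\le280\,\ell_i^2. \tag{2.6}$$
Fix $i$ and put $f_0=i$. As long as possible, let $f_{g+1}$ be the first index $j\in(f_g,L]$ with $\ell_j\le\ell_{f_g}/2$. This divides $\{i,\dots,L\}$ into consecutive blocks $J_g$, where $J_g$ begins at $f_g$. Put $\lambda_g=\ell_{f_g}$. Then $\lambda_{g+1}\le\lambda_g/2$, and $\ell_j>\lambda_g/2$ for $j\in J_g$.

Since $\sum_{j>i}\Delta_{ij}\le\ell_i^2+L\zeta\le2\ell_i^2$, the first block satisfies
$$\sum_{j\in J_0,\ j>i}\Delta_{ij}/\ell_j\le4\ell_i. \tag{2.7}$$
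For $g\ge1$, let $q_g=z_{f_g}/\lambda_g$ and $c_g=\max\{0,-\langle q_g,z_i\rangle\}$. By (2.5),
$$\sum_{j\in J_g}\Delta_{ij}/\ell_j\le6\lambda_g+4c_g. \tag{2.8}$$
We have $\|q_g\|^2\le2$ by (2.4). For $g<h$, inequality (2.5) applied to the pair $(f_g,f_h)$ gives
$$\langle q_g,q_h\rangle\le\frac{3\lambda_h}{2\lambda_g}\le\frac32\,2^{g-h}.$$
Since the $c_g$ are nonnegative,
$$\Big\|\sum_gc_gq_g\Big\|^2\le2\sum_gc_g^2+3\sum_{g<h}2^{g-h}c_gc_h\le5\sum_gc_g^2.$$
On the other hand, $\sum_gc_g^2=-\langle\sum_gc_gq_g,z_i\rangle$. Therefore $\sum_gc_g^2\le5\|z_i\|^2\le10\ell_i^2$. Also $\sum_{g\ge1}\lambda_g^2\le\ell_i^2/3$. All terms in (2.7) and (2.8) are nonnegative, so
$$\sum_{j>i}(\Delta_{ij}/\ell_j)^2\le16\ell_i^2+\big(6/\sqrt3+4\sqrt{10}\big)^2\ell_i^2\le280\,\ell_i^2.$$
This proves (2.6).

Now consider the unit vectors $w_j=(z_{j+1}-z_j)/\ell_j$. For $j>i+1$,
$$2\ell_i\ell_j\langle w_i,w_j\rangle=\Delta_{i+1,j}-\Delta_{ij}.$$
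The square of the right side is at most $\Delta_{i+1,j}^2+\Delta_{ij}^2$. By (2.4) and (2.6),
$$\sum_{j>i+1}\langle w_i,w_j\rangle^2\le\frac{280(\ell_{i+1}^2+\ell_i^2)}{4\ell_i^2}\le490.$$
Thus $\sum_{i,j}\langle w_i,w_j\rangle^2\le(1+2\cdot491)L\le1000L$. The Gram matrix of the $w_j$ has trace $L$ and rank at most $d$. The Cauchy–Schwarz inequality for its eigenvalues gives $L^2\le1000dL$. $\square$

## 3. Rates of the inertial Halpern simultaneous algorithm

We begin with the lower bound. The idea of carrying a vector along an orthonormal sequence with summable losses is familiar from divergence examples for products of projections; see [5]. Here both mappings act at every step, and small changes of their weights drive the motion.

**Theorem 3.1.** *Let $d\ge1$, $\eta\in(0,1/2]$ and $V\ge1$. Let $N\ge2$ satisfy $\sqrt N\ge10^6V\eta^{-2}\log_2N$. Then there are linear nonexpansive mappings $U_1,U_2$ on $\mathbb R^d$, a unit vector $u$, and weights*
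$$(\alpha_n^0,\alpha_n^1,\alpha_n^2)=\Big(\frac12,\frac{1+\sigma_n\eta}4,\frac{1-\sigma_n\eta}4\Big),\qquad\sigma_n\in\{-1,1\},$$
*which change at most $\max\{d-2,0\}$ times and have the following property. Whenever $x_{-1}=x_0=u$, $(E_1)$ holds and $|\delta_n|\,\|x_n-x_{n-1}\|\le v_n/4$, the sequence (1.2) satisfies*
$$\rho(x_N)\ge10^{-4}\eta\,N^{-2^{1-d}}. \tag{3.1}$$

Such data satisfy $(E_1)$–$(E_4)$ with $p=0$, $R=1$, $\tau=0$ and $a=1/8$.

*Proof.* Assume first that $d\ge2$ and $2^{d-2}\le\log_2N$.

*Step 1. The angles.* Put $\gamma=10^{-3}\eta^2$. For $1\le j\le d-1$, define
$$\bar\omega_j=\gamma\,2^{j+1-d}N^{-2^{-j}},\qquad N_j=\Big\lceil\frac{\pi}{2\bar\omega_j}\Big\rceil,\qquad\omega_j=\frac{\pi}{2N_j},$$
and put $\omega_d=\omega_{d-1}$. We have $\bar\omega_j/2\le\omega_j\le\bar\omega_j\le\gamma$ and $\bar\omega_{j+1}\ge2\bar\omega_j$. Hence $\{\omega_j\}$ is nondecreasing, and
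$$\sum_{j=1}^{d-2}\frac{\omega_{j+1}^2}{\omega_j}\le\sum_{j=1}^{d-2}\gamma\,2^{j+4-d}\le8\gamma. \tag{3.2}$$
By the assumption on $N$,
$$M:=\sum_{j=1}^{d-2}N_j\le\frac{2\pi}{\bar\omega_1}\le\frac{2\pi}{\gamma}\sqrt N\log_2N\le\frac{N}{128V}. \tag{3.3}$$

*Step 2. The mappings.* Let $e_1,\dots,e_d$ be the standard basis. Define the skew-symmetric operator $Q_j$ by $Q_je_j=e_{j+1}$, $Q_je_{j+1}=-e_j$, and $Q_je_l=0$ for all other $l$. Put
$$S_+=\sum_{j\text{ odd}}\omega_jQ_j,\qquad S_-=\sum_{j\text{ even}}\omega_jQ_j,$$
where $1\le j\le d-1$. Let
$$G_1=S_++S_-+\eta^{-1}(S_+-S_-),\qquad G_2=S_++S_--\eta^{-1}(S_+-S_-).$$
Let $B$ be the diagonal operator with entries $b_j=16\omega_j^2/\eta^2$, and define
$$U_i=I+G_i-B,\qquad i=1,2.$$
For $x=\sum_j\xi_je_j$,
$$\|G_ix\|^2\le\frac8{\eta^2}\big(\|S_+x\|^2+\|S_-x\|^2\big)=\frac8{\eta^2}\sum_{j=1}^{d-1}\omega_j^2(\xi_j^2+\xi_{j+1}^2)\le\langle Bx,x\rangle.$$
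Since $b_j\le1/9$, we also have $\|Bx\|^2\le\langle Bx,x\rangle/9$. As $G_i$ is skew-symmetric,
$$\|U_ix\|^2\le\|x\|^2-2\langle Bx,x\rangle+\tfrac{16}9\langle Bx,x\rangle\le\|x\|^2.$$
Thus $U_1$ and $U_2$ are nonexpansive. With the stated weights,
$$T_n=I+S_{\sigma_n}-B/2.$$

*Step 3. The orbit.* Take $u=e_1$, and let $\sigma_n=-1$ for $n<N-M$. Since $S_-e_1=0$, for these $n$ we have
$$\|x_{n+1}-e_1\|\le(1-v_n)\big(\|x_n-e_1\|+v_n/4+b_1/2\big).$$
By induction,
$$\|x_n-e_1\|\le\frac14+\frac{nb_1}2,\qquad 0\le n\le N-M. \tag{3.4}$$
Here $Nb_1/2\le8\gamma^2/\eta^2\le1/16$.

Divide the next $M$ steps into consecutive stages $j=1,\dots,d-2$. Stage $j$ has $N_j$ steps and uses $\sigma_n=(-1)^{j+1}$. Keep the weights constant afterwards.

Let $q_j(\phi)=e_j\cos\phi+e_{j+1}\sin\phi$. During stage $j$ we have $S_{\sigma_n}q_j(\phi)=\omega_jq_j'(\phi)$. Taylor's formula gives
$$\|T_nq_j(\phi)-q_j(\phi+\omega_j)\|\le\frac{\omega_j^2}2+\frac{b_{j+1}}2\le\frac{9\omega_{j+1}^2}{\eta^2}.$$
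Since $N_j\omega_j=\pi/2$, the points $q_j(l\omega_j)$, $0\le l\le N_j$, lead from $e_j$ to $e_{j+1}$. We compare the iterates with these points. By (2.3) and the nonexpansiveness of $T_n$, each step of stage $j$ increases the distance by at most $9\omega_{j+1}^2/\eta^2+4v_n$. Using (3.2)–(3.4), we obtain
$$\|x_N-e_{d-1}\|\le\frac14+\frac1{16}+\frac{9\pi}{2\eta^2}\,8\gamma+\frac{8VM}N\le\frac14+\frac1{16}+\frac18+\frac1{16}=\frac12.$$
Therefore
$$\rho(x_N)\ge\frac12\big|\langle(U_1-U_2)x_N,e_d\rangle\big|=\frac{\omega_{d-1}}\eta\big|\langle x_N,e_{d-1}\rangle\big|\ge\frac{\eta}{4000}N^{-2^{1-d}}. \tag{3.5}$$

*Step 4. The remaining dimensions.* Suppose that $2^{d-2}>\log_2N$. Let $d'\ge2$ be the largest integer with $2^{d'-2}\le\log_2N$. Use the construction in $\mathbb R^{d'}$ and extend both mappings by the identity. Since $N^{-2^{1-d'}}>1/2$, inequality (3.5) for $d'$ implies (3.1).

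If $d=1$, take $u=1$, $\sigma_n=-1$ and $U_1=U_2=(1-b_1)I$ with $b_1=1/(2N)$. The argument for (3.4) gives $x_N\ge1/2$, so $\rho(x_N)\ge1/(4N)$. $\square$

We next show that a uniform polynomial rate exists in each fixed dimension. The result holds under a weaker condition than $(E_4)$, so it also covers relaxed almost cyclic and block-iterative schemes.

**Theorem 3.2.** *There is an absolute constant $c_0$ with the following property. Let $U_1,\dots,U_s$ be $\tau$-strict pseudocontractions on $\mathbb R^d$ with a common fixed point, and assume $(E_1)$–$(E_3)$. Suppose that, for each $1\le i\le s$, any $m$ consecutive indices include an $n$ with $\alpha_n^i\ge a$. Then the sequence (1.2) satisfies*
$$\rho(x_N)\le CR\,N^{-2^{-c_0d}},\qquad N\ge1,$$
*where $C$ depends only on $a$, $m$ and $V$.*

*Proof.* We may assume that $p=0$ and $R=1$. The letter $C$ denotes constants depending only on $a,m,V$.

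*Step 1. Removal of anchoring and inertia.* Let $t=\lfloor\sqrt N\rfloor$. Define
$$\bar x_0=x_{N-t},\qquad\bar x_{n+1}=T_{N-t+n}\bar x_n\quad(n\ge0).$$
The norms $\|\bar x_n\|$ are nonincreasing and at most $2$. By (2.3),
$$\|x_N-\bar x_t\|\le\frac{4Vt}{N-t+1}\le\frac{8V}{\sqrt N}. \tag{3.6}$$
For every $z$, nonexpansiveness gives
$$\|\bar x_{n+1}-z\|\le\|\bar x_n-z\|+\rho(z). \tag{3.7}$$

Fix $n$ and put $D=\|\bar x_n\|^2-\|\bar x_{n+m}\|^2$. By (2.2) with $y=0$, each of the $m$ steps from $\bar x_n$ to $\bar x_{n+m}$ has length at most $\sqrt{D/a}$. Moreover, for each $i$ there is an $l\in[n,n+m)$ with $\|A_i\bar x_l\|\le\sqrt D/a$. Since $A_i$ is $(2/a)$-Lipschitz,
$$\rho(\bar x_n)^2\le K\big(\|\bar x_n\|^2-\|\bar x_{n+m}\|^2\big),\qquad K=\big(a^{-1}+2ma^{-3/2}\big)^2. \tag{3.8}$$
Let $\epsilon=\|\bar x_t\|-\|\bar x_{t+m}\|\in[0,2]$. Then $\rho(\bar x_t)^2\le4K\epsilon$. If $\epsilon=0$, the result follows from (3.6), so we assume that $\epsilon>0$.

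*Step 2. A chain of approximate fixed points.* Put
$$L=1000d+1,\qquad\kappa=\frac{\epsilon^2}{32L},\qquad\Lambda=\frac{6Km^2}{\kappa^2}.$$
We claim that
$$t<\Lambda^{2^L}. \tag{3.9}$$
Suppose not. We construct integers $1=k_{L+1}<k_L<\dots<k_1$ and points $z_i=\bar x_{t+m-mk_i}$ such that
$$\Lambda k_i\le\Lambda^{2^{L+1-i}},\qquad mk_{i+1}\,\rho(z_i)\le\kappa\qquad(1\le i\le L). \tag{3.10}$$
The first inequality also holds for $i=L+1$.

Given $k=k_{i+1}$, consider the $\lceil4Km^2k^2/\kappa^2\rceil$ integers $k'$ immediately following $k$. Each satisfies $k'\le\Lambda k^2$, and hence
$$mk'\le\Lambda k'\le(\Lambda k)^2\le\Lambda^{2^{L+1-i}}\le t.$$
So all the points $\bar x_{t+m-mk'}$ are defined. By (3.8) and telescoping, the sum of their squared residuals is at most $4K$. One of them therefore has residual at most $\kappa/(mk)$, and we take $k_i$ to be the corresponding $k'$. This gives (3.10).

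By (3.7) and (3.10), for $t+m-mk_{i+1}\le n\le n'\le t+m$,
$$\|\bar x_{n'}-z_i\|\le\|\bar x_n-z_i\|+\kappa. \tag{3.11}$$
Since $\|z_i\|\ge\|\bar x_t\|$, we have $\|\bar x_{t+m}-z_i\|\ge\epsilon$. Thus (3.11) yields
$$\|z_{i+1}-z_i\|\ge\epsilon-\kappa\ge\epsilon/2.$$
All distances involved are at most $4$, so (3.11) also gives
$$\|z_{j+1}-z_i\|^2\le\|z_j-z_i\|^2+8\kappa,\qquad1\le i<j\le L.$$
As $8\kappa L=\epsilon^2/4$, Lemma 2.3 applies with $\zeta=8\kappa$. It gives $L\le1000d$, a contradiction. This proves (3.9).

*Step 3. Conclusion.* Inequality (3.9) gives $\epsilon\le C\sqrt L\,t^{-2^{-L-2}}$. Since $\epsilon\le2$ and $L\le2^L$,
$$\epsilon\le2\epsilon^{1/L}\le Ct^{-2^{-2L-2}}.$$
Finally, (3.6) and $t\ge\sqrt N/2$ imply
$$\rho(x_N)\le2\sqrt{K\epsilon}+\frac{16V}{a\sqrt N}\le CN^{-2^{-2L-4}}.$$
Hence $c_0=2006$ suffices. We have not tried to optimize this value. $\square$

For affine mappings, the exponent of Theorem 3.1 is exact.

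**Theorem 3.3.** *Let $U_1,\dots,U_s$ be affine $\tau$-strict pseudocontractions on $\mathbb R^d$ with a common fixed point, and assume $(E_1)$–$(E_4)$. Then*
$$\rho(x_N)\le CR\,N^{-2^{1-d}},\qquad N\ge1,$$
*where $C$ depends only on $a$, $V$ and $d$. The statement is false with any larger exponent.*

*Proof.* The last assertion follows from Theorem 3.1. For the bound, assume that $p=0$ and $R=1$, so that the $A_i$ are linear. Choose an orthonormal basis $e_1,\dots,e_d$ that diagonalizes the nonnegative quadratic form $\sum_i\langle A_ix,x\rangle$, with eigenvalues $\mu_1\le\dots\le\mu_d$.

Inequality (2.1) is equivalent to $\|I-(1-\tau)A_i\|\le1$, so it also holds for the adjoint $A_i^*$. Consequently,
$$\max\{\|A_ie_l\|,\|A_i^*e_l\|\}\le\sqrt{2\mu_l/a}. \tag{3.12}$$
Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{e_k,\dots,e_d\}$, and put $h_k(n)=\|P_kx_n\|\le2$. By (2.2), we have $2a^2\mu_k\le1$ and
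$$\|T_nP_kx\|\le(1-a^2\mu_k)\|P_kx\|.$$
For $l<k$, we have $P_kT_ne_l=P_k(T_n-I)e_l$. Hence (2.3) and (3.12) give
$$h_k(n+1)\le(1-a^2\mu_k)h_k(n)+\sqrt{2/a}\sum_{l<k}\sqrt{\mu_l}\,h_l(n)+\frac{4V}{n+1}. \tag{3.13}$$

We prove by induction on $k$ that, for all $n\ge0$,
$$\mu_kh_k(n)\le C(n+1)^{-2^{1-k}},\qquad\sqrt{\mu_k}\,h_k(n)\le C(n+1)^{-2^{-k}}. \tag{3.14}$$
The second inequality follows from the first because $h_k\le2$. If (3.14) holds for all smaller indices, then the last two terms of (3.13) total at most $C'(n+1)^{-\theta}$, where $\theta=2^{1-k}$. This includes the case $k=1$. Put $\lambda=a^2\mu_k$ and iterate (3.13) from $\lfloor n/2\rfloor$ to $n$. We get
$$\lambda h_k(n)\le2\lambda e^{-\lambda n/2}+C'(\lfloor n/2\rfloor+1)^{-\theta}\le(4+2C')(n+1)^{-\theta},$$
which proves (3.14).

Expanding $A_ie_d$ in the basis and using (3.12) for the adjoint, we find
$$\|A_ie_d\|\le\mu_d+\sqrt{2/a}\sum_{l<d}\sqrt{\mu_l}.$$
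Since $|\langle x_N,e_l\rangle|\le h_l(N)$ and $h_d(N)\le h_l(N)$, it follows that
$$\rho(x_N)\le\mu_dh_d(N)+2\sqrt{2/a}\sum_{l<d}\sqrt{\mu_l}\,h_l(N)\le CN^{-2^{1-d}}.\qquad\square$$

The same example is also extremal among nonlinear mappings if we restrict the number of weight changes instead of the dimension.

**Theorem 3.4.** *Let $U_1,\dots,U_s$ be $\tau$-strict pseudocontractions on a real Hilbert space with a common fixed point. Let $v_n=1/(n+2)$, $\delta_n=0$ and $u=x_0$, and assume $(E_3)$ and $(E_4)$. If the weight vector changes at most $k$ times, then*
$$\rho(x_n)\le6a^{-2}R\,(n+1)^{-2^{-k-1}},\qquad n\ge0.$$
*No bound of this form holds with a larger exponent, whatever the constant, even for two linear nonexpansive mappings on $\mathbb R^{k+2}$.*

*Proof.* The last assertion is Theorem 3.1 with $d=k+2$. For the bound, assume that $p=0$ and $R=1$. Then $\|x_n\|\le1$. Put $r_n=\|x_n-T_nx_n\|$. By (2.2),
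$$a^2\rho(x_n)^2\le\|x_n\|^2-\|T_nx_n\|^2\le2r_n. \tag{3.15}$$
The case $k=0$ now follows from Lemma 2.2.

Let $k\ge1$ and $\theta=2^{-k}$, and assume the result for $k-1$. We may suppose that the last change occurs between the indices $n_0-1$ and $n_0$. The points $x_0,\dots,x_{n_0}$ do not depend on this change. The induction hypothesis therefore covers $n\le n_0$ and gives
$$r_{n_0}\le\rho(x_{n_0})\le6a^{-2}(n_0+1)^{-\theta}.$$
For $n>n_0$, with $T=T_{n_0}$, we use the usual identity for Halpern iterations (see [8]):
$$x_{n+1}-x_n=(1-v_n)(Tx_n-Tx_{n-1})+(v_n-v_{n-1})(u-Tx_{n-1}).$$
Writing $D_n=\|x_{n+1}-x_n\|$, we obtain
$$(n+2)D_n\le(n+1)D_{n-1}+\frac2{n+1}.$$
Since $|D_n-r_n|\le2/(n+2)$ and $\theta\le1/2$, summation gives
$$(n+2)r_n\le(n_0+2)r_{n_0}+4+2\ln(n+1)\le(12a^{-2}+6)(n+1)^{1-\theta}.$$
Thus $r_n\le18a^{-2}(n+1)^{-\theta}$, and (3.15) completes the induction. $\square$

Theorem 3.1 with $\eta=1/2$ and Theorem 3.2 with $m=1$ give the following iteration count.

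**Corollary 3.1.** *Fix $a\in(0,1/8]$ and $V\ge1$. Let $\mathcal N(\varepsilon,d)$ be the least nonnegative integer such that $\rho(x_N)\le\varepsilon R$ for all $N\ge\mathcal N(\varepsilon,d)$, for every finite family of strict pseudocontractions on $\mathbb R^d$ with a common fixed point, and for all data satisfying $(E_1)$–$(E_4)$. There are positive constants $c,C,\varepsilon_0$, independent of $d$, such that*
$$(c/\varepsilon)^{2^{d-1}}\le\mathcal N(\varepsilon,d)\le(C/\varepsilon)^{2^{c_0d}},\qquad0<\varepsilon<\varepsilon_0.$$

**Remark 3.1.** With $v_n=1/(n+2)$ and $\delta_n=0$, the examples of Theorem 3.1 satisfy every hypothesis of [11, Theorem 3.1 and Corollary 3.4]. If $d\ge1+\log_2\log_2N$, their residual at step $N$ is at least $10^{-4}\eta/2$. Hence those results admit no residual rate that is uniform over mappings, weights and dimensions. The lower bound also applies to the inertial rule of [11, Remark 3.2] whenever its parameters satisfy $\xi_n\le v_n/4$.

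**Remark 3.2.** Theorems 3.1–3.3 include the case $v_n=\delta_n=0$. Under $(E_3)$ and $(E_4)$, Theorem 3.2 therefore gives a rate in finite dimensions without the condition in [9] on the variation of the weights. Without a restriction on the dimension, a bound on the total variation alone gives very little. Indeed, for large $N$, take $d=1+\lceil\log_2\log_2N\rceil$ and $\eta=1/d$ in Theorem 3.1. Then $\sum_{n,i}|\alpha_{n+1}^i-\alpha_n^i|\le1$, while $\rho(x_N)\ge c/\log\log N$.

Our last example shows that Theorems 3.2 and 3.4 do not extend to Lipschitz demicontractive mappings.

**Example 3.1.** Let $H=\mathbb R$, $s=1$, $\alpha_n^0=\alpha_n^1=1/2$, $v_n=1/(n+2)$, $\delta_n=0$ and $u=x_0=1$. For $\beta\in[0,1]$, define
$$U^\beta x=x-\min\{x,\,|1-x|+\beta\}.$$
This mapping is $2$-Lipschitz and satisfies $|U^\beta x|\le|x|$. If $\beta>0$, its only fixed point is $0$, so it is $0$-demicontractive. By continuity, $I-U^\beta$ is demiclosed at the origin.

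For $\beta=0$ we have $x_n=1$ for all $n$. For $\beta=1$ we have $U^\beta=0$, and so $x_n\to0$. Since $x_N$ depends continuously on $\beta$, for every large $N$ there is a $\beta\in(0,1)$ with $x_N=1/2$. For this $\beta$, we have $\rho(x_N)=1/2$.
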